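\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\Fb}{\overline{F}_0}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{S.\arabic{lemmaA}}
\numberwithin{equation}{section}

\title{\textbf{The Exact Price of Simultaneity\\ in Multiscale Inference on the\\ Monotone Stretches of a Time Trend}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask on how short a time window an increase of the trend $m$ in the model $Y_{t,T}=m(t/T)+\varepsilon_t$ can be certified with simultaneous confidence. Standard multiscale tests compare the slope statistic of a window of length $2h$ with about $\sqrt{2\log\{1/(2h)\}}$, which is optimal for an isolated increase. We determine the exact boundary for windows that lie in a longer stretch of increase, whose position and length are unknown. If the stretch has fixed length, the boundary is half of what the standard tests need, a factor of four in the sample size. For a fixed trend with finitely many monotone pieces, at whose ends $m'$ vanishes to finite integer order, we find the optimal window length as a function of the location, with exact constants. Non-degenerate turning points are located at the rate $T^{-1/5}$, without a logarithm. One test attains all these bounds. It requires a strong Gaussian approximation of the errors and a suitable estimator of their long-run variance. The lower bounds are proved for Gaussian autoregressive errors. They apply to every procedure that keeps its level uniformly over trends with bounded slope.
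\end{abstract}

\section{Introduction}\label{sec-intro}

When a temperature record shows a warming trend, the next questions are about timing. Was there warming in every thirty-year period of the last century? When did an earlier rise come to an end? The periods in such questions belong to a long stretch of time over which the trend appears to move in one direction. Multiscale tests make no use of this. They apply the same critical value to a window inside a long rise as to a window surrounded by pure noise.

In this paper, we determine how much is lost in this way. The setting is that of Khismatullina and Vogt (2019). The data follow the model
\begin{equation}\label{model}
Y_{t,T}=m\Big(\frac tT\Big)+\varepsilon_t,\qquad 1\le t\le T,
\end{equation}
with an unknown trend $m$ and time series errors whose long-run variance is $\sigma^2$. Their test reports an increase on $[u-h,u+h]$ if a standardized slope estimator exceeds $\lambda(h)=\sqrt{2\log\{1/(2h)\}}$ plus a Gaussian quantile. They prove that, with asymptotic probability at least $1-\alpha$, the trend increases somewhere on every such window (their Proposition 3.3). They also prove that slopes of larger order than $\sqrt{\log T/(Th^3)}$ are detected (their Proposition 3.2). We keep the first guarantee and ask how far the second can be improved.

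Table \ref{tab} gives the answer for a fixed trend. Up to the small correction built into our test, any further improvement would violate the simultaneous guarantee.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Task & Tests based on $\lambda(h)$ need & Exact boundary\\
\midrule
Certify one given window & $\gamma\ge1$ & $\gamma=1/4$\\
Certify all windows in a fixed interval & $\gamma\ge4$ & $\gamma=1$\\
Locate a turning point with $m''\ne0$ & $(\log T/T)^{1/5}$ & $T^{-1/5}$\\
\bottomrule
\end{tabular}
\caption{\small The first two lines refer to windows $[u-h,u+h]$ with $m'(u)\ne0$ and $h^3=\gamma\sigma^2\log T/\{Tm'(u)^2\}$. The third line gives orders of magnitude. The trend satisfies condition \ref{C-reg} below. Optimality refers to Gaussian autoregressive errors and to procedures that are uniformly valid over trends with bounded slope.}\label{tab}
\end{table}

The table follows from two more general results. The first is a minimax boundary which depends on three lengths: that of the windows, that of the period in which all windows are to be certified, and that of the surrounding stretch of increase. The second follows a fixed trend into the zeros of its derivative. There, $\log T$ must be replaced by $\log\{Tm'(u)^2\delta(u)^3/\sigma^2\}$, where $\delta(u)$ is the distance from $u$ to the nearest zero. In the second result, the lower bound holds at the given trend and not merely at a least favourable one.

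The correction $\lambda(h)$ is due to D\"umbgen and Spokoiny (2001). The sharpest earlier results on our question that we know of are those of D\"umbgen and Walther (2008), who work with densities. Their Theorem 4.1 gives the minimax constant for an increase on one unknown interval. Its regression analogue is the special case of our boundary in which the three lengths coincide. Their Theorem 4.2(ii) detects many increases at once with twice this constant, and their Example 1C locates a mode at the rate $(\log T/T)^{1/5}$. Later work has widened the class of admissible errors. Besides Khismatullina and Vogt (2019), we mention K\"ohne and Mies (2025), whose multiplicative calibration covers very short windows under sub-Gaussian noise. In these tests, the critical value of a window takes no account of the slope estimates on neighbouring windows.

Our construction draws on ideas from multiple testing. Berger and Boos (1999) test outwards from a prespecified time point and thereby avoid a multiplicity correction. Estimating the number of true hypotheses goes back to Schweder and Spj{\o}tvoll (1982). Negative statistics serve as a mirror for false positives in Barber and Cand\`es (2015). Rosset et al.\ (2018) show that optimal familywise procedures can be much more powerful than stepwise ones when all hypotheses are false. Data-dependent critical values are used for monotonicity testing by Chetverikov (2019). The cluster depth test of Frossard and Renaud (2021) also exploits runs of large statistics, but controls the familywise error only for certain configurations of true and false hypotheses. Our lower bounds use the fact that sufficiently sparse normal mixtures cannot be detected; see Ingster (1997) and Donoho and Jin (2004).

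Section \ref{sec-model} describes the model. The test and its properties are presented in Section \ref{sec-method}, the lower bounds in Section \ref{sec-lower}, and an estimator of $\sigma^2$ in Section \ref{sec-lrv}. The proofs are in the Supplement. All power comparisons are asymptotic. We have not tuned the constants of the test and make no claim about its power in small samples.

\section{The model}\label{sec-model}

The trend $m$ in \eqref{model} is continuously differentiable on $[0,1]$ and may depend on $T$. We write $\M(L)$ for the class of trends with $\|m'\|_\infty\le L$ and set $I_{u,h}=[u-h,u+h]$. The errors satisfy the following condition.
\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm]
\item\label{C-err} For some $\sigma>0$ and $q>4$, the errors can be defined on a common probability space with independent standard normal variables $Z_t$ such that
\[ \max_{t\le T}\Big|\sum_{s\le t}(\varepsilon_s-\sigma Z_s)\Big|=O_p(T^{1/q}). \]
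\end{enumerate}
By Theorem 2.1 and Corollary 2.1 of Berkes, Liu and Wu (2014), this holds under the moment and dependence conditions of Khismatullina and Vogt (2019), provided that the long-run variance $\sigma^2$ is positive. Causal autoregressions whose i.i.d.\ innovations have $q$ moments are an example. Li and Wu (2026) give weaker sufficient conditions.

A \emph{procedure} is a rule, possibly randomized, which reports two finite collections $\Pi^+$ and $\Pi^-$ of closed subintervals of $[0,1]$. A report $I\in\Pi^+$ is \emph{false} if $m'\le0$ on $I$, and a report $I\in\Pi^-$ is false if $m'\ge0$ on $I$. The procedure has \emph{level $\alpha\in(0,1)$ on the classes $\M_T$} if
\[ \limsup_{T\to\infty}\ \sup_{m\in\M_T}\pr_m(\text{some report is false})\le\alpha. \]
If a window contains a member of $\Pi^+$, an increase on that window is certified. An interval $J_0$ is \emph{resolved at scale $h$} if every window $I_{u,h}\subseteq J_0$ contains a member of $\Pi^+$. The procedure then asserts that the rise of $m$ has no pause of length $2h$ in $J_0$. We measure a slope $\beta$ at scale $h$ by
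\[ \theta(\beta,h)=\frac{\beta}{\sigma}\sqrt{\frac{2Th^3}{3}}. \]
Asymptotically, this is the mean of the standardized least squares slope on a window of length $2h$.

\section{The multiscale test}\label{sec-method}

\subsection{Construction of the statistics}

Let the window $I$ contain $n\ge2$ design points $t/T$, and let $\bar t$ be the average of their indices. We use the least squares weights
\[ w_t(I)=\frac{(t-\bar t)\,1(t/T\in I)}{\sqrt{n(n^2-1)/12}},\qquad \widehat\psi(I)=\sum_{t=1}^Tw_t(I)Y_{t,T}. \]
The windows are arranged in rows, each made up of adjacent windows of equal length. Put $\ell_0=1$ and $\ell_k=T^{-1/(2k+3)}$ for $k\ge1$, and let $h_{k,j}=\ell_ke^{-\sqrt j}/2$. A \emph{row} is a triple of integers $r=(k,j,i)$ with $0\le k\le\log T$, $0\le i<j$ and $h_{k,j}\ge h_{\min}$. Its windows are
\[ I_{r,l}=\big(\,2h_{k,j}(l-1+i/j),\ 2h_{k,j}(l+i/j)\,\big],\qquad 1\le l\le N_r, \]
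where $N_r$ is the largest $l$ for which $I_{r,l}\subseteq[0,1]$. The row receives the weight $\pi_r=2^{-k-1}/\{j^2(j+1)\}$, so that $\sum_r\pi_r\le1$. Rows with $k\ge1$ are needed only near the zeros of $m'$.

Let $\hs>0$ be an estimator of $\sigma$. We use the following conditions.
\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm,start=2]
\item\label{C-h} $T^{-(1-2/q)}\log T\ll h_{\min}\le T^{-1/2}$.
\item\label{C-cons} $\inf_{m\in\M_T}\pr_m(\hs\ge(1-\rho_T)\sigma)\to1$ for some $0\le\rho_T=o(1/\log T)$.
\item\label{C-sig} $\hs\to\sigma$ in probability along the sequence of trends under consideration.
\end{enumerate}
The lower bound in \ref{C-h} is that of Khismatullina and Vogt (2019). Condition \ref{C-cons} is used for the level and \ref{C-sig} for the power.

\subsection{The test procedure}\label{subsec-test}

Fix a row $r$ and write $S_l=\widehat\psi(I_{r,l})/\hs$. A \emph{run} is a non-empty set $U\subseteq\{1,\dots,N_r\}$ of consecutive indices. With $\omega(v)=v/\log^2(e/v)$ and $\Gamma(x)=x^2+8\log(1+x)$, define
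\[ A_r(U)=2\log\frac{70}{\alpha\,\pi_r\,\omega(|U|/N_r)},\qquad W_U=\max_{l\in U}\,(-S_l)_+ . \]
The closure of $I_{r,l}$ is placed in $\Pi^+$ if
\begin{equation}\label{rule}
S_l>\sqrt{A_r(U)+\Gamma(W_U)}\qquad\text{for some run }U\ni l.
\end{equation}
The collection $\Pi^-$ is obtained in the same way from the statistics $-S_l$. This is done for all rows. We call the resulting procedure the \emph{run test}.

The two terms in \eqref{rule} have different tasks. The first pays for the choice of the run. For a run which covers a period of length $d$, its leading term is $2\log(1/d)$, however short the windows are. The second pays for the windows in the run on which $m$ does not increase. If there are $K$ of them, their statistics reach at most about $\sqrt{2\log K}$. By the symmetry of the normal law, one of them also falls to about $-\sqrt{2\log K}$ or lower. Hence $W_U$ measures the correction that is needed. Inside a long rise, $W_U$ is small.

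\subsection{Theoretical properties of the test}

\begin{theorem}\label{theo-level}
Under \ref{C-err}--\ref{C-cons}, the run test has level $\alpha$ on $\M_T$. If the errors are i.i.d.\ $N(0,\sigma^2)$, $\hs=\sigma$ and $Th_{\min}\ge1$, the probability of a false report is at most $\alpha$ for every $T$ and every $m$.
\end{theorem}

We next consider local alternatives. Let $h\to0$, $2h\le d_0\le d\le1$ and $\beta>0$, where all four quantities may depend on $T$. Let $\mathcal F_T(\beta)$ be the set of triples $(m,J,J_0)$ in which $J_0\subseteq J\subseteq[0,1]$ are closed intervals of lengths $d_0$ and $d$, and $m'\ge\beta$ on $J$. Put
\[ a=\sqrt{2\log\frac1d},\qquad b=\sqrt{2\log\frac{d}{2h}},\qquad c=\sqrt{2\log\frac{d_0}{2h}}. \]
Then $c\le b$ and $a^2+b^2=\lambda^2$ with $\lambda=\lambda(h)$. The boundary $\Theta=\Theta(a,b,c)$ is the unique solution of
\begin{equation}\label{Theta}
\Theta=c+\sqrt{a^2+(b-\Theta)_+^2}.
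\end{equation}
Explicitly,
\[ \Theta(a,b,c)=\begin{cases} a+c & \text{if } a+c\ge b,\\[1mm] \dfrac{b+c}{2}+\dfrac{a^2}{2(b-c)} & \text{if } a+c<b.\end{cases} \]

\begin{theorem}\label{theo-up}
Let \ref{C-err}, \ref{C-h} and \ref{C-sig} hold, and let $h\ge2h_{\min}$. If $(m,J,J_0)\in\mathcal F_T(\beta)$ and $\theta(\beta,h)\ge(1+\epsilon)\Theta$ for some fixed $\epsilon>0$, then the run test resolves $J_0$ at scale $h$ with probability tending to one.
\end{theorem}

The test uses no knowledge of $J$, $J_0$, $h$ or $\beta$. An isolated increase has $d=d_0=2h$, and then $\Theta=\lambda$. If $d$ is bounded away from zero, then $\Theta=(\lambda+c)/2+O(1)$. By Proposition \ref{prop-KV} below, tests based on $\lambda(h)$ need $\lambda+c$ when $h$ is polynomially small. They thus need twice the signal, whatever the value of $d_0$.

We now turn to fixed trends with the following property.
\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm,start=5]
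\item\label{C-reg} The trend does not depend on $T$, and $\{u\in(0,1):m'(u)\ne0\}$ is a finite union of disjoint open intervals. If $x$ is an endpoint of one of them and $m'(x)=0$, there is an integer $k\ge1$ such that $|m'(u)|/|u-x|^k$ has a positive finite limit as $u\to x$ within that interval.
\end{enumerate}
This covers analytic trends and continuously differentiable splines, including splines with flat parts. Let $\delta(u)$ be the distance from $u$ to the zero set of $m'$, with $\delta(u)=1$ if that set is empty. Define
\[ D_T(u)=\frac{Tm'(u)^2\delta(u)^3}{\sigma^2},\qquad h_T^*(u)=\Big\{\frac{\sigma^2\log D_T(u)}{Tm'(u)^2}\Big\}^{1/3}, \]
the latter for $D_T(u)>1$. For $\gamma>0$, let $I_T(u,\gamma)$ be the window $I_{u,h}$ with $h=\gamma^{1/3}h_T^*(u)$. Let $E_T(u,\gamma)$ be the event that this window contains a report with the sign of $m'(u)$.

\begin{theorem}\label{theo-fixed-up}
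Under \ref{C-err}, \ref{C-h}, \ref{C-sig} and \ref{C-reg}, the run test has the following properties.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\gamma>1/4$, $D_T(u_T)\to\infty$ and $I_T(u_T,\gamma)\subseteq[0,1]$, then $\pr(E_T(u_T,\gamma))\to1$.
\item If $\gamma>1$ and $K_T\to\infty$, then with probability tending to one, $E_T(u,\gamma)$ holds simultaneously for all $u$ with $D_T(u)\ge K_T$ and $I_T(u,\gamma)\subseteq[0,1]$.
\end{enumerate}
\end{theorem}

At a fixed point with $m'(u)\ne0$, we have $\log D_T(u)=\log T+O(1)$. Near a zero of $m'$, the logarithm may grow arbitrarily slowly. Call $x\in(0,1)$ a \emph{turning point of order $k$} if $m'$ changes sign at $x$ and has the exponent $k$ in \ref{C-reg} on both sides. Let $\widehat H$ be the smallest $H$ such that $[x-H,x]$ and $[x,x+H]$ each contain a report with the sign that $m'$ has on that side of $x$. Two such reports enclose a local extremum whenever neither is false.

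\begin{cor}\label{cor-turn}
Under the conditions of Theorem \ref{theo-fixed-up}, the run test satisfies $\widehat H=O_p(T^{-1/(2k+3)})$ at every turning point of order $k$.
\end{cor}

\begin{remark}
None of the boundaries depends on $\alpha$. One may therefore spend an arbitrarily small fixed part of the level on the run test and the rest on the test of Khismatullina and Vogt (2019). The union of the two sets of reports has all the power properties above.
\end{remark}

\section{Lower bounds}\label{sec-lower}

\subsection{Arbitrary procedures}

In this subsection, the errors satisfy the following condition, and the procedure may use their distribution.
\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm,start=6]
\item\label{C-AR} The errors form a stationary causal process $\varepsilon_t=\sum_{i=1}^p\phi_i\varepsilon_{t-i}+e_t$ with $p\ge0$ and i.i.d.\ $N(0,\nu^2)$ innovations $e_t$, where $\nu>0$. Thus $\sigma=\nu/(1-\sum_i\phi_i)$.
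\end{enumerate}

\begin{theorem}\label{theo-low}
Let \ref{C-AR} hold, and let $h\to0$ and $Th\to\infty$. Suppose that $\theta(\beta,h)\le(1-\epsilon)\Theta$ for some fixed $\epsilon>0$. There is a constant $L=L(\epsilon)$ with the following property. For every procedure with level $\alpha$ on $\M(L\beta)$, there are triples $(m,J,J_0)\in\mathcal F_T(\beta)$ with $m\in\M(L\beta)$ such that
\[ \limsup_{T\to\infty}\pr_m(J_0\text{ is resolved at scale }h)\le\alpha. \]
\end{theorem}

For a fixed trend, the logarithm cannot be necessary at each single location, since a procedure may spend its whole level on one window. The next theorem shows that such gains are confined to a fraction $\alpha$ of the locations, even within a shrinking neighbourhood.

\begin{theorem}\label{theo-fixed-low}
Let \ref{C-reg} and \ref{C-AR} hold, and consider a procedure with level $\alpha$ on $\M(L)$ for every fixed $L$. Let $D_T(u_T)\to\infty$ and $V_T=I_{u_T,z_T}$ with $z_T=\delta(u_T)/\log D_T(u_T)$. Assume that $I_{u_T,2z_T}\subseteq[0,1]$.
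\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\gamma<1/4$, then $\limsup_T|V_T|^{-1}\int_{V_T}\pr_m(E_T(u,\gamma))\,du\le\alpha$.
\item If $\gamma<1$, then $\limsup_T\pr_m(E_T(u,\gamma)\text{ for all }u\in V_T)\le\alpha$.
\item If $x$ is a turning point of order $k$ and $H=o(T^{-1/(2k+3)})$, then
\[ \limsup_T\pr_m(I_{x,H}\text{ contains a report})\le\alpha. \]
\end{enumerate}
\end{theorem}

The proofs of Theorem \ref{theo-low} and of parts (a) and (b) have two steps. First, we flatten the trend on a random set of windows. The set is so sparse that each stretch, taken alone, cannot be told from an unperturbed one. Second, we compute the posterior probability that a certified window was flattened. Below the boundary, a procedure which succeeds on a positive fraction of the targets certifies a flat window with posterior probability close to one.

\subsection{Additively corrected tests}

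Consider a finite grid of windows $I_{u,h'}\subseteq[0,1]$ with $h'\ge h_{\min}$. Each window carries a weight vector $v$, supported on its design points, with $\sum_tv_t=0$ and $\sum_tv_t^2=1$. The weights change sign once, from negative to positive. With $v_0=v_{T+1}=0$, their total variation $\sum_{t=0}^T|v_{t+1}-v_t|$ is at most $C/\sqrt{Th'}$ for a fixed $C$. An \emph{additively corrected test} places $I_{u,h'}$ in $\Pi^\pm$ if
\[ \pm\sum_tv_tY_{t,T}/\hs>\lambda(h')+q_T, \]
where the sequence $q_T$ is bounded below. The signed reports of Khismatullina and Vogt (2019) are of this form if their grid contains a bandwidth that is bounded away from zero, as in their application. Least squares weights are also covered, so the loss described next is not due to the choice of kernel.

\begin{prop}\label{prop-KV}
Under \ref{C-err}, \ref{C-h} and \ref{C-sig}, every additively corrected test has the following properties.
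\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Let $h_{\min}\le h\le T^{-\kappa_0}$ for some $\kappa_0>0$, and let $m'\le\beta$ on an interval $J_0$ of length $d_0\ge2h$. If $\theta(\beta,h)\le(1-\epsilon)(\lambda+c)$ for some fixed $\epsilon>0$, the probability that $J_0$ is resolved at scale $h$ tends to zero.
\item Let \ref{C-reg} hold, and let $V\subset(0,1)$ be a fixed compact interval of positive length on which $m'\ne0$. For $\gamma<1$ and $u\in V$, we have $\pr(E_T(u,\gamma))\to0$. For $\gamma<4$, we have $\pr(E_T(u,\gamma)\text{ for all }u\in V)\to0$.
\item Let \ref{C-reg} hold, and let $x$ be a turning point of order $k$. There is $c_0>0$ such that, with probability tending to one, $I_{x,H}$ contains no report for $H=c_0(\log T/T)^{1/(2k+3)}$.
\end{enumerate}
\end{prop}

\section{Estimation of the long-run error variance}\label{sec-lrv}

Condition \ref{C-cons} is one-sided, so it can be met without any restriction on the trend. We use a variant of the block estimators of Wu and Zhao (2007). Let $n=\lfloor\sqrt T\rfloor$ and $M=\lfloor T/(2n)\rfloor$, and let $B_i$ be the sum of $Y_{t,T}$ over $(i-1)n<t\le in$. Set
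\[ \hs^2=\frac1{2nM}\sum_{i=1}^M(B_{2i}-B_{2i-1})^2. \]

\begin{prop}\label{prop-lrv}
Under \ref{C-err}, this estimator satisfies \ref{C-cons} with $\M_T=C^1[0,1]$. It satisfies \ref{C-sig} whenever $\|m'\|_\infty=o(T^{1/4})$.
\end{prop}

With this estimator, the run test has level $\alpha$ over all trends, and Theorem \ref{theo-fixed-up} applies to every trend that satisfies \ref{C-reg}. The boundary of Theorems \ref{theo-up} and \ref{theo-low} is attained over $\M(L\beta)$ with unknown $\sigma$ as soon as $h\gg T^{-1/2}(\log T)^{1/3}$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barber, R.F. and Cand\`es, E.J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} \textbf{43} 2055--2085.
\item Berger, R.L. and Boos, D.D. (1999). Confidence limits for the onset and duration of treatment effect. \emph{Biom. J.} \textbf{41} 517--531.
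\item Berkes, I., Liu, W. and Wu, W.B. (2014). Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann. Probab.} \textbf{42} 794--817.
\item Chetverikov, D. (2019). Testing regression monotonicity in econometric models. \emph{Econometric Theory} \textbf{35} 729--776.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} \textbf{32} 962--994.
\item D\"umbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} \textbf{29} 124--152.
\item D\"umbgen, L. and Walther, G. (2008). Multiscale inference about a density. \emph{Ann. Statist.} \textbf{36} 1758--1785.
\item Frossard, J. and Renaud, O. (2021). The cluster depth tests: toward point-wise strong control of the family-wise error rate in massively univariate tests with application to M/EEG. arXiv:2105.07514.
\item Ingster, Yu.I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} \textbf{6} 47--69.
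\item Khismatullina, M. and Vogt, M. (2019). Multiscale inference and long-run variance estimation in nonparametric regression with time series errors. arXiv:1903.01253.
\item K\"ohne, J. and Mies, F. (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc.
\item Li, X. and Wu, W.B. (2026). Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes. arXiv:2612.25775.
\item Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2018). Optimal and maximin procedures for multiple testing problems. arXiv:1804.10256.
\item Schweder, T. and Spj{\o}tvoll, E. (1982). Plots of $P$-values to evaluate many tests simultaneously. \emph{Biometrika} \textbf{69} 493--502.
\item Wu, W.B. and Zhao, Z. (2007). Inference of trends in time series. \emph{J. R. Stat. Soc. B} \textbf{69} 391--410.
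\end{list}}

\newpage
\begin{center}{\LARGE\textbf{Supplement}}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proofs of the results from Section \ref{sec-method}}

The constant $C$ may change from line to line. We write $\langle v,y\rangle=\sum_tv_ty_t$ and identify a function with the vector of its values at the design points. The standard normal density and distribution function are $f_0$ and $F_0$, and $\Fb=1-F_0$. We use the standard bounds
\begin{equation}\label{mills}
\Fb(y)\le\tfrac12e^{-y^2/2}\quad(y\ge0),\qquad \Fb(y)\ge\frac{f_0(y)}{1+|y|}\quad(y\in\mathbb R).
\end{equation}
Finally, $\zeta(I)=\langle w(I),Z\rangle$. Within a row, these variables are independent and standard normal.

\subsection*{Auxiliary results}

The map $y\mapsto y-c-\{a^2+(b-y)_+^2\}^{1/2}$ has slope at least one and is $1$-Lipschitz in each of $a,b,c$. Hence $\Theta$ is $1$-Lipschitz in each argument. The map is non-negative at $y=a+b$. Moreover, \eqref{Theta} and the triangle inequality give $\Theta\ge\lambda-\Theta$. Therefore
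\begin{equation}\label{Theta-bounds}
\lambda/2\le\Theta\le a+b.
\end{equation}

\begin{lemmaA}\label{lem-basic}
Let \ref{C-err} and \ref{C-h} hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Let $I\subseteq[0,1]$ have length $2h\ge2h_{\min}$. If $m'\le0$ on $I$, then $\langle w(I),m\rangle\le0$. If $m'\ge\beta\ge0$ on $I$, then $\langle w(I),m\rangle/\sigma\ge\{1-C/(Th)\}\,\theta(\beta,h)$.
\item Uniformly over all vectors $v$ with total variation at most $C/\sqrt{Th_{\min}}$, we have $\langle v,\varepsilon/\sigma-Z\rangle=o_p(1/\sqrt{\log T})$. This includes the vectors $w(I)$ from \textnormal{(i)}.
\item If $(k,j,0)$ is a row, every closed subinterval of $[0,1]$ of length at least $2(1+1/j)h_{k,j}$ contains the closure of a window from one of the $j$ rows $(k,j,\cdot)$.
\end{enumerate}
\end{lemmaA}

\begin{proof}
The weights sum to zero. By the mean value theorem, $\langle w(I),m\rangle=\sum_tw_t(I)(t-\bar t)m'(x_t)/T$ with points $x_t\in I$. The factors $w_t(I)(t-\bar t)$ are non-negative and sum to $\sqrt{n(n^2-1)/12}$, where $n=2Th+O(1)$. This gives (i). Summation by parts bounds the expression in (ii) by $O_p(T^{1/q}/\sqrt{Th_{\min}})$. For (iii), note that the left endpoints in these rows are the consecutive multiples of $2h_{k,j}/j$.
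\end{proof}

\begin{lemmaA}\label{lem-mirror}
Let $\zeta_1,\zeta_2,\dots$ be independent and standard normal. Put $V_0=0$ and $V_n=\max\{0,-\zeta_1,\dots,-\zeta_n\}$. For every $A\ge0$,
\[ \pr\Big(\zeta_n>\sqrt{A+\Gamma(V_{n-1})}\ \text{ for some }n\ge1\Big)\le\tfrac52e^{-A/2}. \]
\end{lemmaA}

\begin{proof}
Since $\zeta_n$ is independent of $V_{n-1}$, the probability is at most $\frac12e^{-A/2}\sum_{n\ge0}\ex\,e^{-\Gamma(V_n)/2}$. For $y\ge0$,
\[ \sum_{n\ge0}\pr(V_n\le y)=\sum_{n\ge0}F_0(y)^n=1/\Fb(y). \]
The sum of the laws of the $V_n$ thus has an atom of mass $2$ at zero and the density $f_0/\Fb^2$ on $(0,\infty)$. By \eqref{mills}, this density is at most $(1+y)^2/f_0(y)$. Hence
\[ \sum_{n\ge0}\ex\,e^{-\Gamma(V_n)/2}\le2+\sqrt{2\pi}\int_0^\infty(1+y)^{-2}\,dy<5.\qedhere \]
\end{proof}

\subsection*{Proof of Theorem \ref{theo-level}}

\textit{Step 1.} Let $\varepsilon_t=\sigma Z_t$ and $\hs=\sigma$. Fix a row $r$ and write $N=N_r$. Call $l$ \emph{null} if $m'\le0$ on $I_{r,l}$. For null indices, $S_l\le\zeta(I_{r,l})$.

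Suppose that a null index $l$ satisfies \eqref{rule} with a run $U$, and let $2^i\le|U|<2^{i+1}$. Then $U$ contains a multiple $s$ of $2^i$. Since $\omega$ is increasing,
\[ A_r(U)\ge A_{r,i}:=2\log\frac{70}{\alpha\pi_r\omega_i},\qquad \omega_i=\omega\big(\min\{1,2^{i+1}/N\}\big). \]
Assume that $l\ge s$. List the null indices from $s$ onwards as $l_1<l_2<\cdots$. For given $s$, this list is not random. Put $\zeta_n=\zeta(I_{r,l_n})$ and define $V_n$ as in Lemma \ref{lem-mirror}. If $l=l_n$, then $l_1,\dots,l_{n-1}\in U$, so $W_U\ge V_{n-1}$. Consequently,
\begin{equation}\label{cross}
\zeta_n>\sqrt{A_{r,i}+\Gamma(V_{n-1})}.
\end{equation}
For given $(r,i,s)$, the probability that \eqref{cross} holds for some $n$ is at most $\alpha\pi_r\omega_i/28$. There are at most $N/2^i$ values of $s$. Treating the largest $i$ separately, we get
\[ \sum_{i:\,2^i\le N}\frac N{2^i}\,\omega_i\le2+\sum_{n\ge0}\frac2{(1+n\log2)^2}\le4+\frac2{\log2}<7. \]
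The case $l\ge s$ therefore contributes at most $\alpha\pi_r/4$. The same bound holds for $l\le s$, and for the two corresponding cases with $\Pi^-$. Summing over $r$ gives $\alpha$.

\textit{Step 2.} We turn to the general case. For $y\ge1$, we have $\Gamma(yx)\le y^2\Gamma(x)$. Hence \eqref{rule} remains true when all statistics are multiplied by $y$, so decreasing $\hs$ can only add reports. By \ref{C-cons}, we may thus replace $\hs$ by $(1-\rho_T)\sigma$.

For large $T$ there are at most $T^2$ windows, so $\max_I|\zeta(I)|\le3\sqrt{\log T}$ with probability tending to one. Combine this with Lemma \ref{lem-basic}(ii). We obtain numbers $\delta_T=o(1/\sqrt{\log T})$ and events, free of $m$ and of probability tending to one, on which this maximal bound holds and $S_l\le\zeta(I_{r,l})+\delta_T$ for all null indices in all rows. On these events, the argument of Step 1 yields
\[ \zeta_n+\delta_T>\sqrt{A_{r,i}+\Gamma((V_{n-1}-\delta_T)_+)}. \]
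As $A_{r,i}\ge2\log70$, this implies \eqref{cross} with $A_{r,i}$ replaced by $A_{r,i}-C\delta_T\sqrt{\log T}$. The bound $\alpha$ is therefore multiplied by $1+o(1)$, uniformly in $m$. \qed

\subsection*{Proof of Theorem \ref{theo-up}}

By decreasing $\beta$, we may assume that $\theta:=\theta(\beta,h)=(1+\epsilon)\Theta=O(\lambda)$. Let $j$ be the smallest index with $(1+1/j)h_{0,j}\le h$, and put $h'=h_{0,j}$. Then $h'/h\to1$ and $\log j=O(\log\lambda)$, and $h'\ge h_{\min}$ for large $T$. By Lemma \ref{lem-basic}(iii), it suffices to show that all windows of the rows $(0,j,\cdot)$ which lie in $J_0$ are reported.

These rows have at most $jd/(2h')$ windows in $J$ and at most $jd_0/(2h')$ windows in $J_0$. A union bound, Lemma \ref{lem-basic} and \ref{C-sig} give
\[ \min_{I_{r,l}\subseteq J}S_l\ge\theta-b-o_p(\lambda),\qquad \min_{I_{r,l}\subseteq J_0}S_l\ge\theta-c-o_p(\lambda), \]
where the minima extend over all $j$ rows. In each row with a window in $J_0$, let $U$ consist of the windows in $J$. Then $|U|\ge\max\{1,d/(2h')-2\}\ge d/(6h')$, so $|U|/N_r\ge d/3$. It follows that $A_r(U)\le a^2+O(\log\lambda)$. Also $W_U\le(b-\Theta)_++o_p(\lambda)$. By \eqref{Theta}, the right-hand side of \eqref{rule} is at most $\Theta-c+o_p(\lambda)$, uniformly over the rows. Since $\theta-\Theta\ge\epsilon\lambda/2$, the claim follows. \qed

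\subsection*{Proof of Theorem \ref{theo-fixed-up}}

Put $\vartheta=1/2$ and $K_T=D_T(u_T)$ in case (a), and $\vartheta=1$ in case (b). Fix $\eta\in(0,1)$ with $(1+\eta)^5\vartheta^2<\gamma$. It suffices to treat one of the intervals in \ref{C-reg}, and we may assume that $m'>0$ on it. It is covered by a compact interval on which $m'>0$ and at most two short end pieces next to zeros of $m'$. In case (a), we pass to subsequences along which $u_T$ stays in one piece.

\textit{Step 1: the compact piece.} Here $\log D_T(u)=\log T+O(1)$ uniformly. Split the piece into finitely many parts, each of which has a closed neighbourhood $J$ in $[0,1]$ with $\beta\le m'\le(1+\eta)\beta$ on $J$ for some $\beta>0$. Define $h$ by $h^3=\gamma\sigma^2\log T/\{(1+\eta)^3T\beta^2\}$. For large $T$ and all relevant $u$ in this part, $I_{u,h}\subseteq I_T(u,\gamma)\subseteq J$. Since $\lambda^2\sim\frac23\log T$, we have $\theta(\beta,h)^2\sim\gamma\lambda^2/(1+\eta)^3$. Take $J_0=I_{u_T,h}$ in case (a) and $J_0=J$ in case (b). Then $\Theta\sim\vartheta\lambda$, and Theorem \ref{theo-up} applies.

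\textit{Step 2: the scales for an end piece.} We treat a piece $(x,x+s_0]$; the other orientation is analogous. Choose $B,s_0>0$ such that
\[ Bs^k\le m'(x+s)\le(1+\eta)Bs^k\qquad(0<s\le3s_0). \]
Write $h_j=h_{k,j}$, $\kappa=(2k+3)/(2k)$ and $b_j^2=2\kappa\sqrt j$. Define $s_j$ by $\theta(Bs_j^k,h_j)=(1+\eta)\vartheta b_j$. Since $T\ell_k^3=\ell_k^{-2k}$, there is a constant $C_1$, free of $T$ and $j$, with
\begin{equation}\label{sj}
s_j=C_1\ell_k\,j^{1/(4k)}e^{3\sqrt j/(2k)},\qquad s_j/h_j=2C_1\,j^{1/(4k)}e^{\kappa\sqrt j}.
\end{equation}
If $s_j\le s_0$, the definition of $s_j$ shows that $h_j\ge T^{-1/3}/C$. For large $T$, the triples $(k,j,\cdot)$ are then rows.

Let $u=x+s$ with $s\le s_0$ and $D_T(u)\ge K_T$, and put $H=\gamma^{1/3}h_T^*(u)$. The following limits are uniform in such $u$. We have $\delta(u)=s$, $D_T(u)\asymp(s/\ell_k)^{2k+3}$ and
\[ (H/s)^3=\gamma\log D_T(u)/D_T(u)\to0. \]
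Choose $j=j(u)$ with $s_j\le s-H<s_{j+1}$. Then $j\ge j_T$ for some $j_T\to\infty$, and $s/s_j\to1$. By \eqref{sj},
\[ \theta(m'(u),h_T^*(u))^2=\tfrac23\log D_T(u)\sim b_j^2. \]
On the other hand, $\theta(m'(u),h_j)\le(1+o(1))(1+\eta)^2\vartheta b_j$. Hence $h_j^3\le(1+o(1))(1+\eta)^4\vartheta^2h_T^*(u)^3$, and so $(1+1/j)h_j\le H$ for large $T$. Let $\mathcal W_j$ be the set of windows of the rows $(k,j,\cdot)$ that lie in $[x+s_j,x+3s_0]$. By Lemma \ref{lem-basic}(iii), $I_T(u,\gamma)$ contains the closure of a member of $\mathcal W_{j(u)}$.

\textit{Step 3: the statistics in $\mathcal W_j$.} Let $j\ge j_T$ and $s_j\le s_0$. For $i\ge0$, at most $j2^is_j/h_j$ members of $\mathcal W_j$ have their left endpoint in $[x+2^is_j,x+2^{i+1}s_j)$. For each of these and large $T$,
\[ \langle w(I),m\rangle/\sigma\ge2^i(1+3\eta/4)\vartheta b_j\ge(1+3\eta/4)\vartheta b_j+i. \]
By \eqref{sj}, the probability that $\zeta(I)<-(1+\eta/4)b_j-i$ for some $i$ and some such $I$ is at most
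\[ \sum_{i\ge0}\frac{j2^is_j}{h_j}\exp\big\{-(1+\eta/2)\kappa\sqrt j-ib_j\big\}\le e^{-\eta\sqrt j/4}. \]
The sum of these bounds over $j\ge j_T$ tends to zero. With probability tending to one, we therefore have
\begin{equation}\label{floor}
\widehat\psi(I)/\sigma\ge(1+3\eta/4)\vartheta b_j-(1+\eta/4)b_j-1
\end{equation}
for all these $j$ and all $I\in\mathcal W_j$. In each row $(k,j,\cdot)$, let $U$ consist of the members of $\mathcal W_j$. Then $|U|/N_r\ge2s_0-4h_j\ge s_0$, so $A_r(U)=O(\log j)=o(b_j^2)$.

In case (b), the right-hand side of \eqref{floor} is at least $\eta b_j/3$. With probability tending to one, $W_U=0$ for all these runs and every member of every $\mathcal W_j$ is reported.

In case (a), take $j=j(u_T)$. The right-hand side of \eqref{floor} is at least $-b_j/2$, so the threshold in \eqref{rule} is at most $b_j/2+o_p(b_j)$. The window found in Step 2 is not random, and its statistic is at least $(1+3\eta/4)b_j/2-o_p(b_j)$. It is thus reported with probability tending to one. \qed

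\subsection*{Proof of Corollary \ref{cor-turn}}

Let $K_T\to\infty$ with $K_T\ell_k\to0$, and apply Theorem \ref{theo-fixed-up}(a) at $u_T=x\pm K_T\ell_k$. Here $D_T(u_T)\to\infty$ and $h_T^*(u_T)=o(K_T\ell_k)$. Hence $\pr(\widehat H\le2K_T\ell_k)\to1$. As $K_T$ may diverge arbitrarily slowly, $\widehat H=O_p(\ell_k)$. \qed

\section{Proofs of the results from Section \ref{sec-lower}}

\subsection*{Auxiliary results}

The first lemma reduces the problem to one about independent normal variables.

\begin{lemmaA}\label{lem-red}
Let \ref{C-AR} hold, $Th\to\infty$ and $\eta\in(0,1/2]$. Let $x_1,\dots,x_N\in[2h,1-2h]$ be at least $4h$ apart, and let $|m'|\le\bar\beta$ on each $I_{x_l,2h}$. There are trends $m_\xi$, $\xi\in\{0,1\}^N$, with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $m_\xi$ is constant on $I_{x_l,h}$ if $\xi_l=1$, and it equals $m$ outside $\bigcup_{l:\xi_l=1}I_{x_l,3h/2}$. Moreover, $\|m_\xi'\|_\infty\le\|m'\|_\infty+C_\eta\bar\beta$.
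\item There is a sufficient statistic for $\xi$ with independent components $X_l\sim N(\xi_l\mu_l,1)$. Uniformly in $l$, we have $0\le\mu_l\le(1+o(1))(1+\eta)^{3/2}\theta(\bar\beta,h)$.
\end{enumerate}
\end{lemmaA}

\begin{proof}
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-1-\eta,1+\eta]$. Set
\[ \Delta_l(u)=\chi\big((u-x_l)/h\big)\{m(x_l)-m(u)\},\qquad m_\xi=m+\sum_l\xi_l\Delta_l. \]
Then $|\Delta_l(u)|\le\bar\beta|u-x_l|$ and $|\Delta_l'|\le C_\eta\bar\beta$, which gives (i).

For $t>p$, write $\widetilde y_t=y_t-\sum_i\phi_iy_{t-i}$. For large $T$, the law of the first $p$ observations does not depend on $\xi$. The vector $\widetilde Y-\widetilde m$ is independent of them and normal, with mean $\sum_l\xi_l\widetilde\Delta_l$ and covariance $\nu^2$ times the identity. The vectors $\widetilde\Delta_l$ have disjoint supports. Hence the variables $X_l=\langle\widetilde\Delta_l,\widetilde Y-\widetilde m\rangle/(\nu\|\widetilde\Delta_l\|)$ are sufficient and independent, with $\mu_l=\|\widetilde\Delta_l\|/\nu$. (If $\widetilde\Delta_l=0$, take an auxiliary normal variable.) The vector $\widetilde\Delta_l$ differs from $(1-\sum_i\phi_i)\Delta_l$ by $O(\bar\beta/T)$ in each of $O(Th)$ coordinates. Also $\|\Delta_l\|^2\le(1+o(1))\frac23\bar\beta^2T(1+\eta)^3h^3$. This gives (ii).
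\end{proof}

The second lemma is the core of the lower bounds. Consider $Gn$ indices, divided into $G$ \emph{groups} of size $n$. Each group is divided into \emph{blocks} of size $n_0$. In this lemma only, $a^2=2\log G$, $b^2=2\log n$, $c^2=2\log n_0$ and $\lambda^2=a^2+b^2$.

\begin{lemmaA}\label{lem-seq}
Let $Gn\to\infty$ and fix $\epsilon\in(0,1/2]$. Under $\pr_\xi$, $\xi\in\{0,1\}^{Gn}$, let $X_l\sim N(\xi_l\mu_l,1)$ be independent, with $0\le\mu_l\le(1-\epsilon)\Theta(a,b,c)$. Let $R$ be a set of indices, computed from $X$ and independent randomness, such that
\[ \max_\xi\pr_\xi(\xi_l=1\text{ for some }l\in R)\le\alpha+o(1). \]
For each group $g$, there is a mixture $\Q_g$ of laws $\pr_\xi$ with $\xi=0$ on $g$ such that
\[ \frac{n_0}{Gn}\sum_g\ \sum_{\text{blocks }B\subseteq g}\Q_g(B\subseteq R)\le\alpha+o(1). \]
\end{lemmaA}

\begin{proof}
Put $\mu=(1-\epsilon)\Theta$. An $N(\xi_l\mu_l,1)$ variable can be generated from an $N(\xi_l\mu,1)$ variable by multiplying it by $\mu_l/\mu$ and adding independent noise. We may thus assume that $\mu_l=\mu$ for all $l$.

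\textit{Step 1: parameters.} Let
\[ \bar\mu=\max\{\mu,b/2\},\qquad \tau^2=a^2+(b-\bar\mu)_+^2,\qquad y=\min\{c,\mu\}-\epsilon\lambda/4. \]
By \eqref{Theta-bounds}, $\bar\mu\le\Theta$. Hence \eqref{Theta} gives $\tau\ge\Theta-c\ge\mu-c+\epsilon\lambda/2$. Also $\bar\mu\le(1-\epsilon)(a+b)$, so $\sqrt2\,\tau\ge a+b-\bar\mu\ge\epsilon\lambda$. Together, these bounds show that $\tau\ge(\mu-c)_++\epsilon\lambda/2$. Since $\mu-y=(\mu-c)_++\epsilon\lambda/4$, we obtain
\begin{equation}\label{gap}
\tau^2-(\mu-y)^2\ge\epsilon^2\lambda^2/16.
\end{equation}

\textit{Step 2: the prior.} Under $\Q$, let the $\xi_l$ be independent Bernoulli variables with parameter $p_0$, where
\[ np_0=\lambda^{-1}\exp\{(b-\bar\mu)_+^2/2\}. \]
Note that $p_0\le1/\lambda$. Define $\Q_g$ in the same way, but with $\xi=0$ on $g$. We claim that the laws of $X$ under $\Q$ and $\Q_g$ have total variation distance at most $\sqrt{2/\lambda}$.

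Let $\Lambda=e^{\mu\zeta-\mu^2/2}$ with $\zeta$ standard normal, and put $s=\max\{1,b/\bar\mu\}\in[1,2]$. For $z\ge-1$, we have $(\sqrt{1+z}-1)^2\le\min\{z^2,|z|\}\le|z|^s$. The squared Hellinger distance is subadditive over products. Between the two laws it is therefore at most
\[ n\,\ex\big(\sqrt{1+p_0(\Lambda-1)}-1\big)^2\le np_0^s\,\ex|\Lambda-1|^s\le2np_0^s\,e^{s(s-1)\bar\mu^2/2}=2\lambda^{-s}. \]
The last equality is clear for $s=1$. For $s=b/\bar\mu$, it follows from the identity $(s-1)(b^2-s\bar\mu^2)=s(b-\bar\mu)^2$. This proves the claim.

\textit{Step 3: the posterior.} Under $\Q$, given $X$ and the auxiliary randomness, the $\xi_l$ are independent. If $X_l\ge y$, the posterior odds of $\xi_l=1$ are at least $\varrho=p_0e^{\mu y-\mu^2/2}$. Let $M$ be the number of $l\in R$ with $X_l\ge y$. The posterior probability that $\xi=0$ on $R$ is then at most $(1+\varrho)^{-M}$.

Put $\overline M=Gn\Fb(y)$. Since $|y|\le(1-\epsilon/4)\lambda$, we have $\overline M\to\infty$. By \eqref{mills} and \eqref{gap},
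\[ \overline M\varrho\ge\frac{\exp[\{\tau^2-(\mu-y)^2\}/2]}{\sqrt{2\pi}\,\lambda(1+\lambda)}\to\infty. \]
Thus $\overline M\log(1+\varrho)\to\infty$. The assumption on $R$, averaged over the prior, now implies
\begin{equation}\label{few}
\Q(M\ge\eta\overline M)\le\alpha+o(1)\qquad\text{for every fixed }\eta>0.
\end{equation}

\textit{Step 4: counting blocks.} Call a block \emph{typical} if at least $n_0\Fb(y)/2$ of its indices have $X_l\ge y$. The number of such indices is stochastically larger than a binomial variable with parameters $n_0$ and $\Fb(y)$. By Chebyshev's inequality, a block is atypical with probability at most $4F_0(y)/\{n_0\Fb(y)\}$. This tends to zero. Indeed, if $c\le\epsilon\lambda/8$, then $y\le-\epsilon\lambda/8\to-\infty$. Otherwise $c\to\infty$ and $y\le(1-\epsilon/4)c$, so $n_0\Fb(y)\to\infty$.

The fraction of all blocks that are typical and contained in $R$ is at most $2M/\overline M$. By \eqref{few}, the expected fraction of blocks contained in $R$ is at most $2\eta+\alpha+o(1)$ under $\Q$. Since $\eta$ is arbitrary, Step 2 completes the proof.
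\end{proof}

\subsection*{Proof of Theorem \ref{theo-low}}

We may assume that $\epsilon\le1/2$. Put
\[ G=\Big\lceil\frac1{4d}\Big\rceil,\qquad n_0=\Big\lceil\frac{d_0}{8h}\Big\rceil,\qquad n=n_0\Big\lfloor\frac{\lceil d/(8h)\rceil}{n_0}\Big\rfloor. \]
Divide $[0,1]$ into $G$ equal cells, and let $J_g$ be the interval of length $d$ in the middle of cell $g$. Around the midpoint of each cell, place $n$ points $x_l$ symmetrically with spacing $4h$. They form group $g$, and its blocks consist of $n_0$ consecutive points.

The windows $I_{x_l,h}$ of a group span the length $(4n-2)h\le d$, so they lie in $J_g$. Likewise, those of a block lie in an interval $J_0\subseteq J_g$ of length $d_0$. For large $T$, all points are at distance at least $2h$ from the ends of their cell. For $G\ge2$ this holds because the cells have length at least $2d$. For $G=1$ it holds because the span is at most $1/2+2h$.

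We have $G\asymp1/d$, $n\asymp d/h$ and $n_0\asymp d_0/h$. Hence the parameters $a,b,c$ of Lemma \ref{lem-seq} differ from those of the theorem by $O(1)$, and so does $\Theta$. Apply Lemma \ref{lem-red} to $m(u)=\beta u$. Choose $\eta=\eta(\epsilon)$ so small that Lemma \ref{lem-seq} applies with $\epsilon/2$ for large $T$, and put $L=1+C_\eta$.

Let $R$ be the set of $l$ for which $I_{x_l,h}$ contains a report. If $l\in R$ and $\xi_l=1$, that report is false. By sufficiency, $R$ can be regarded as a randomized function of $X$. Lemma \ref{lem-seq} thus yields a group $g$, a block $B\subseteq g$ and a vector $\xi$ with $\xi=0$ on $g$ such that $\pr_\xi(B\subseteq R)\le\alpha+o(1)$. The trend $m_\xi$ has slope $\beta$ on $J_g$. If the interval $J_0$ belonging to $B$ is resolved at scale $h$, then $B\subseteq R$. The triple $(m_\xi,J_g,J_0)$ therefore has the required property. \qed

\subsection*{Proof of Theorem \ref{theo-fixed-low}}

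Put $\vartheta=1/2$ in case (a) and $\vartheta=1$ in case (b), and choose $\gamma<\gamma'<\vartheta^2$. Since $z_T=o(\delta(u_T))$, condition \ref{C-reg} implies that $m'(u)/m'(u_T)\to1$ uniformly on $I_{u_T,2z_T}$. To see this, pass to a subsequence along which $u_T$ converges. Then use the continuity of $m'$ if the limit is not a zero of $m'$, and the expansion in \ref{C-reg} if it is. It follows that $h_T^*(u)/h_T^*(u_T)\to1$ uniformly as well.

Let $h=(\gamma')^{1/3}h_T^*(u_T)$. For large $T$ and $u\in V_T$, the event $E_T(u,\gamma)$ implies that $I_{u,h}$ contains a report. With $n=\lfloor|V_T|/(4h)\rfloor$ and $b^2=2\log n$, we have $Th\to\infty$ and
\[ b^2\sim\tfrac23\log D_T(u_T),\qquad \theta(|m'(u_T)|,h)^2\sim\gamma'b^2. \]
For an offset $z\in[0,4h)$, put $x_l=\min V_T+z+4h(l-1)$ for $1\le l\le n$. Apply Lemma \ref{lem-red} to the given trend $m$ with a small $\eta$, and define $R$ as in the previous proof. All $m_\xi$ lie in a fixed class $\M(L)$. We use Lemma \ref{lem-seq} with $G=1$, so that $\Q_1$ is the law under $m$ itself.

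For (b), take $n_0=n$ and note that $\Theta(0,b,b)=b$. For (a), take $n_0=1$ and note that $\Theta(0,b,0)=b/2$. This gives
\[ \frac1n\sum_{l=1}^n\pr_m(E_T(x_l,\gamma))\le\alpha+o(1). \]
The bound holds for every sequence of offsets, hence uniformly in $z$. Integrating over $z$ covers $V_T$ up to a set of length at most $4h=o(|V_T|)$, which proves (a).

For (c), we may enlarge $H$ so that $TH\to\infty$. Apply Lemma \ref{lem-red} with $h=H$, the single point $x_1=x$ and $\bar\beta=CH^k$. Then $\mu_1=O(\sqrt{TH^{2k+3}})\to0$. The laws of the data under $m$ and under the flattened trend thus have vanishing total variation distance. Under the latter, every report in $I_{x,H}$ is false. \qed

\subsection*{Proof of Proposition \ref{prop-KV}}

\textit{Step 1.} Let $I$ be a non-random interval of length $2h$ with $h_{\min}\le h\le T^{-\kappa_0}$, so that $\lambda^2\asymp\log T$. For a grid window $I_{u,h'}\subseteq I$ with weights $v$, put $z=\sqrt{2\log(h/h')}/\lambda$. Then $z\le z_0$ for a constant $z_0=z_0(\kappa_0)$, and
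\begin{equation}\label{slack}
\lambda(h')-z\lambda=\lambda\big(\sqrt{1+z^2}-z\big)\ge\lambda\max\{1-z,\ (1+2z_0)^{-1}\}.
\end{equation}
We claim that, simultaneously for all these windows,
\begin{equation}\label{local}
|\langle v,Z\rangle|\le z\lambda+O_p(\sqrt{\log\log T}),
\end{equation}
with a tail bound for the remainder that does not depend on $I$.

Sort the windows by the index $i\le\log_2T$ with $2^{-i-1}h<h'\le2^{-i}h$. For each $i$, sort them further into $2^{i+1}$ classes in which $u$ varies by at most $2^{-i}h$. The weights of one class are supported on an interval of length $3\cdot2^{-i}h$. By summation by parts and Doob's inequality, the maximum of $|\langle v,Z\rangle|$ over a class has expectation at most $C$. This maximum is a $1$-Lipschitz function of $Z$. By Gaussian concentration (Ledoux, 2001), it exceeds its mean by $s>0$ with probability at most $e^{-s^2/2}$. It thus exceeds $C+\sqrt{2i\log2}+s$ with probability at most $2^{-i}e^{-s^2/2}$. Summing over the classes and over $i$ proves \eqref{local}.

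\textit{Step 2: proof of (a).} Choose $\max\{1,\lfloor d_0/(3h)\rfloor\}$ disjoint closed windows of length $2h$ in $J_0$. Let $I$ be the one with the smallest $\zeta(I)$, and write $w=w(I)$. Then $\zeta(I)\le-c+O_p(1)$. Let $\zeta'$ be an independent standard normal variable and put $Z^*=Z+(\zeta'-\zeta(I))w$. Given the choice of $I$, the restriction of $Z^*$ to $I$ is standard normal. Hence \eqref{local} holds for $Z^*$.

Let $v$ belong to a grid window in $I$. Since $v$ sums to zero and changes sign once, $\langle v,f\rangle\ge0$ for every $f$ that is non-decreasing on $I$. Apply this to $f=w$ and to $f(u)=\beta u-m(u)$. Together with the Cauchy--Schwarz inequality on the support of $v$, this yields
\[ 0\le\langle v,w\rangle\le(1+o(1))(h'/h)^{3/2},\qquad \langle v,m\rangle/\sigma\le(1+o(1))\,\theta(\beta,h)\langle v,w\rangle. \]
Now $\theta(\beta,h)-c\le(1-\epsilon)\lambda$. By Lemma \ref{lem-basic}(ii) and \ref{C-sig}, we obtain, uniformly in $v$,
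\[ \langle v,Y\rangle/\hs\le(1-\epsilon)\lambda\,(h'/h)^{3/2}+z\lambda+o_p(\lambda). \]
If $z\le\epsilon/2$, use the first bound in \eqref{slack}. If $z>\epsilon/2$, then $h'/h\to0$ uniformly, and we use the second. In both cases, the statistic falls short of $\lambda(h')$ by a fixed multiple of $\lambda$, with probability tending to one. Thus $I$ contains no member of $\Pi^+$.

\textit{Step 3: proof of (b).} Assume that $m'>0$ on $V$, and shrink $V$ so that $m'$ varies by a factor close to one on a neighbourhood of it. Let $\beta$ be the supremum of $m'$ there, and put $h=\gamma^{1/3}\max_Vh_T^*$. Then $\theta(\beta,h)^2/\lambda^2$ is eventually as close to $\gamma$ as we wish. Apply (a) with $J_0=I_{u,h}$, for which $c=0$, and with $J_0=V$, for which $c\sim\lambda$.

\textit{Step 4: proof of (c).} Use Step 1 with $I=I_{x,H}$ and $\kappa_0=1/(2k+4)$. For a grid window in $I$, the Cauchy--Schwarz inequality gives
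\[ |\langle v,m\rangle|=|\langle v,m-m(x)\rangle|\le C\sqrt{TH}\,H^{k+1}=Cc_0^{k+3/2}\sqrt{\log T}. \]
For small $c_0$, this is at most $\sigma\lambda/\{2(1+2z_0)\}$. The claim follows from \eqref{slack}, \eqref{local}, Lemma \ref{lem-basic}(ii) and \ref{C-sig}. \qed

\section{Proof of the result from Section \ref{sec-lrv}}

We can write $\hs^2=M^{-1}\sum_{i=1}^M\langle v_i,Y\rangle^2$ with orthonormal vectors $v_i$ of total variation $O(T^{-1/4})$. By summation by parts and the triangle inequality, replacing $\varepsilon$ by $\sigma Z$ changes $\hs$ by at most a term $O_p(T^{1/q-1/4})$ that does not depend on $m$. After this replacement, $M\hs^2/\sigma^2$ has a non-central $\chi^2_M$ distribution. It is stochastically larger than the central one, and $(\chi_M^2/M)^{1/2}=1+O_p(T^{-1/4})$. This gives \ref{C-cons} with $\rho_T=(\log T)^{-2}$, uniformly over all trends.

Finally, $|\langle v_i,m\rangle|\le\|m'\|_\infty n^{3/2}/T\le\|m'\|_\infty T^{-1/4}$. Removing the trend changes $\hs$ by at most this amount, which gives \ref{C-sig}. This proves Proposition \ref{prop-lrv}. \qed

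\end{document}
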